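# AMONG COUNTS, ONLY WALKS ARE EDITABLE: THE EXACT REACH OF PAIR TABLES IN LINK PREDICTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A link predictor must read its structural encodings on a graph that changes with every query. Random-walk encodings make this affordable because they are *editable*: after an edge changes, an entry is a function of the old entries among the few vertices involved. We determine which other counting encodings have this property. Our features are finite linear combinations of rooted homomorphism counts, with a root in every component, normalized by real powers of the degrees. They include walk probabilities, connected motif counts, and polynomial message passing. We define the width of a feature and prove that, for every $k\ge2$, it can be edited from tables over $k$-tuples exactly when its width is at most $k$. Above that width no isomorphism-invariant table works, whatever its records hold, and randomized tables with vertex identifiers need $\Omega(n^{1/k})$ bits per record to reach a fixed inverse-polynomial accuracy. For pair tables, the editable features are exactly the polynomials in degree-weighted walks. Two further theorems apply to invariant editable tables that need not count anything. If such a pair table ignores isolated vertices, it notices the rewiring of an independent set, from outside that set, only when a degree-weighted common-neighbor score does. And no such table, of any fixed arity, lets a model over an unordered set of bounded-size tokens match five rounds of message passing on all graphs.

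## 1 INTRODUCTION

Structural encodings computed on a training graph reveal which pairs are its edges. A link predictor should therefore read them with the query edge in a fixed state (Dong et al., 2022), which gives every query its own graph. Tien & Stevens (2026) avoid the resulting recomputation for the random-walk positional encoding (RWPE). Their rank-two correction gives the walk probabilities between $x$ and $y$ after the insertion of $uv$, from the old probabilities among $x,y,u,v$. A transformer on these encodings performs strongly on the benchmarks and gains little from added message passing.

**The question.** This suggests a general method: tabulate an encoding once, and edit it for each query. Graph learning has many encodings besides walks, including motif counts, homomorphism counts, and the states of message-passing networks. Which of them can be edited? The failure of a particular formula settles nothing, since a table may store any auxiliary information and use any update rule.

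**One number decides.** We answer the question for counting features, at every arity from two upward. The least arity that suffices is given by a parameter of the feature's patterns, its *edit width*. For pair tables the criterion is simple: once unweighted leaves are absorbed into degrees, no summed vertex may have three neighbors. What remains are walks. The choice of Tien & Stevens is thus forced, up to the way a walk weighs the degrees it passes.

**Beyond counts.** Editability also constrains encodings with no algebraic form. An editable table cannot distinguish the two sides of a parity gadget, wherever the gadget is attached. A cancellation argument extends this to graphs that contain no such gadget.

We make four contributions.

- We classify the counting features that can be edited from $k$-ary tables, with unconditional lower bounds from symmetry and from memory (Theorem 1).
- For unnormalized patterns that link two roots, we show that one insertion already forces walks (Theorem 3).
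- We characterize the rewirings of an independent set that are invisible, from outside it, to all invariant editable tables that ignore isolated vertices (Theorem 8).
- We prove that three-round message passing is not editable at any fixed arity, and that editable inputs cannot replace message passing in a model over a set of tokens (Section 6).

## 2 BACKGROUND

Graphs are finite, simple, and undirected. We write $A$ for the adjacency matrix, $d_x$ for degrees, $D$ for the degree matrix, and $P=D^{-1}A$. We set $0^0=1$ and $0^\alpha=0$ for $\alpha\ne0$. Implicit constants may depend on the feature and the arity.

**Features.** A *pattern* is a graph $F$ with distinct roots $r_1,\dots,r_p$, at least one in each component, and a real exponent $\alpha_a$ at every vertex $a$. Its *monomial* at $x\in V(G)^p$ is

$$M(G,x)=\sum_{\substack{h:F\to G\\ h(r_i)=x_i}}\ \prod_{a\in V(F)}d_{h(a)}^{\,\alpha_a},\tag{1}$$

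summed over homomorphisms. A *feature* is a finite sum $\Psi=\sum_ic_iM_i$, written with nonzero coefficients and with monomials that are distinct as functions. For example, $(P^K)_{xy}$ is a path with exponent $-1$ at all but its last vertex. At distinct roots, connected subgraph counts are features with all exponents zero (Lovász, 2012).

**Tables.** A *$k$-ary table* $\Phi$ assigns an arbitrary *record* $\Phi(G,z)$ to each graph $G$ and each $z\in V(G)^k$. The records *over* a vertex set $S$ are those with $z\in S^k$. We use the following terms.

- $\Phi$ is *invariant* if isomorphisms preserve its records.
- $\Phi$ is *editable* if the record at $z$, after inserting or deleting $uv$, is a function of $z$, the edit, and the old records over $z\cup\{u,v\}$.
- $\Phi$ *holds* $\Psi$ if $\Psi(G,x)$ is a function of $x$ and the records over $x$.
- $\Phi$ *serves* $\Psi$ if, for every set $I$ of non-edges, $\Psi(G+I,x)$ is a function of $x$, $I$, and the records of $G$ over $x\cup V(I)$.

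An editable table that holds $\Psi$ serves it, by induction on $|I|$. The lower bounds of Theorem 1 exclude even the weaker property of serving.

Invariance can be replaced by a bound on memory. A *$k$-ary scheme with error $\delta$* is a randomized table for graphs on $[n]$, with records of a fixed bit length, together with a decoder that shares its randomness. For each $G,x,I$, the decoder reads the records over $x\cup V(I)$ and returns $\Psi(G+I,x)\pm\delta$ with probability at least $2/3$. Both may use vertex identifiers and unlimited computation.

## 3 EDIT WIDTH: ONE NUMBER FOR EVERY FEATURE

### 3.1 Cores and their feet

To *prune* a pattern, repeatedly delete a non-root leaf of exponent zero and add one to its neighbor's exponent. The original monomial equals the pruned one times the indicators $[d_{x_i}>0]$ for the roots that originally had an edge.

A *core* of a pruned pattern is a nonempty connected set $C$ of non-roots such that each vertex of its outside neighborhood $N(C)$ is a root, has a nonzero exponent, or has a neighbor outside $C$. The vertices of $N(C)$ are the core's *feet*. The *edit width* of a feature is the largest number of feet of a core in any of its pruned patterns, or zero if there is no core.

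The three conditions are the three ways a query can single out a vertex: it can name the vertex, change its degree, or give it an edge that the pattern needs.

### 3.2 The width is the arity

**Theorem 1** (Classification). *Let $\Psi$ be a feature of edit width $w$, and let $k\ge2$.*

*(i) If $w\le k$, an invariant editable $k$-ary table holds $\Psi$. Each record consists of $O(1)$ real numbers and is updated with $O(1)$ arithmetic operations and powers. For every constant $c$, rounding gives a scheme with error $n^{-c}$ and $O(\log n)$ bits per record.*

*(ii) If $w>k$, no invariant $k$-ary table serves $\Psi$.*

*(iii) If $w>k$, there is a constant $c$ such that every $k$-ary scheme with error $n^{-c}$ has $\Omega(n^{(w-k)/(w-1)})$ bits per record.*

*Parts (ii) and (iii) hold with $|I|$ bounded in terms of $\Psi$.*

Part (i) is proved in Appendix A, and the others in Section 4. The exponent in (iii) is at least $1/k$. At this accuracy, then, a feature needs either logarithmic or polynomial records, and symmetry and memory draw the same boundary.

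**Corollary 2** (Only walks). *An invariant editable pair table holds a feature if and only if the feature is a polynomial in quantities of the forms*

$$d_{x_i}^{\,\alpha},\qquad (AD^{\alpha_1}A\cdots D^{\alpha_l}A)_{x_ix_j}\ \ (l\ge0),\qquad (AD^{\alpha_1}\cdots AD^{\alpha_l}\mathbf 1)_{x_i}.\tag{2}$$

*For every other feature, pair schemes with a suitable inverse-polynomial error need $\Omega(\sqrt n)$ bits per record.*

*Proof.* In a pruned pattern every non-root vertex is by itself a core, since an unweighted non-root neighbor of it has a second neighbor. So width at most two forces every non-root to have degree at most two. Each component of the non-roots is then a path, and the monomial is a product of quantities (2), using $[d>0]=d^{-1}d$. Conversely, each quantity (2) has width at most two, and editable tables can be concatenated. □

**Table 1:** Edit widths of some features. A subgraph count expands over all loop-free quotients of its pattern, with nonzero coefficients (Curticapean et al., 2017).

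| feature | width |
|---|---|
| common neighbors, resource allocation, entries of $P^K$ | at most 2 |
| simple paths of length at most 4 between distinct vertices | at most 2 |
| 5-cycles through a vertex | 3 |
| simple paths of length 5 between distinct vertices | 4 |
| $q$-cliques through an edge, $q\ge3$ | $q-1$ |
| $\sum_{c\sim x}\big(\sum_{a\sim c}d_a\big)^l$ | $l+1$ |

### 3.3 One insertion already forces walks

Static link prediction inserts one edge per query and never updates its table. For features that relate two vertices, this does not help. Call a pattern with roots $x,y$ *linking* if its exponents are zero, its roots are non-adjacent, and its non-roots form a connected set adjacent to both roots. It is a *caterpillar* if it is an $x$–$y$ path with leaves attached to inner vertices. A caterpillar prunes to a weighted walk.

**Theorem 3** (One insertion). *Let $\Psi$ be a feature whose patterns are all linking, and not all caterpillars. Even for $|I|=1$, no invariant pair table serves $\Psi$, and pair schemes with a suitable inverse-polynomial error need $\Omega(\sqrt n)$ bits per record.*

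The proof is in Appendix C. Some restriction on the patterns is necessary. The vertex feature $\sum_{c\sim x}((A^2)_{xc})^2$ has width three, yet a pair table serves it for one insertion. If $x\notin\{u,v\}$, only the terms $c=u,v$ change, and otherwise the answer can be stored at $(u,v)$.

## 4 LOWER BOUNDS: A WIDE FEATURE INTERSECTS SETS

### 4.1 Isolating one pattern without disturbing the degrees

Fix a monomial of $\Psi$, with pruned pattern $F$. A *colored graph* $\Gamma$ has vertex colors in $V(F)\cup\{*\}$. Each edge either joins two colors adjacent in $F$ or has exactly one end colored $*$. Only $*$-vertices may be isolated. For roots $x_i$ of color $r_i$, let $\chi(\Gamma,x)$ be the sum (1) for $F$, restricted to the homomorphisms that send every $a$ to a vertex of color $a$.

A *substitution* $T$ consists of a finite set $Z$, elements $z_1,\dots,z_p\in Z$, and relations $R_{ab}=R_{ba}^\top\subseteq Z^2$ indexed by pairs of colors. The uncolored graph $T\Gamma$ has vertex set $V(\Gamma)\times Z$. It joins $(g,z)$ to $(g',z')$ when $g\sim g'$ and $(z,z')\in R_{ab}$, where $a,b$ are the colors of $g,g'$. We put $(Tx)_i=(x_i,z_i)$.

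Color-preserving isomorphisms lift through $T$. Inserting an edge in $\Gamma$ inserts $O(1)$ edges between the fibers of its ends.

**Lemma 4** (Isolation). *There are substitutions $T_1,\dots,T_L$ and reals $\lambda_1,\dots,\lambda_L$ such that, for every colored graph $\Gamma$ and roots $x$,*

$$\chi(\Gamma,x)=\sum_l\lambda_l\,\Psi(T_l\Gamma,T_lx).$$

The proof is in Appendix B. The usual inclusion–exclusion over deleted edges fails here, because deleting edges changes the normalization. We use a signed combination of threefold covers, all with the same degrees.

### 4.2 A core tests an intersection

Let $C$ be a core of $F$ with feet $b_1,\dots,b_w$. Let $W$ be the set of non-root feet with nonzero exponent. For each other non-root foot choose an edge to a vertex outside $C$, and let $Q$ be the set of chosen edges.

Given subsets $X_i^j$ of a universe $U$, for $i\in[w]$ and $j\in[s]$, build a colored graph $\Gamma$. It has vertices $(a,\varepsilon)$ of color $a$ for $a\in C$ and $\varepsilon\in U$, and vertices $(b_i,j)$ of color $b_i$. It also has one vertex of each remaining color of $F$, and two $*$-vertices $o,o'$. Its edges are:

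- $(a,\varepsilon)(a',\varepsilon)$ for each edge $aa'$ inside $C$;
- $(a,\varepsilon)(b_i,j)$ for each edge $ab_i$ with $a\in C$, whenever $\varepsilon\in X_i^j$;
- all pairs between the two color classes of each edge that is disjoint from $C$ and not in $Q$;
- an edge from $o$ to every vertex not colored $*$.

The $O(s)$ vertices with colors outside $C$ are the *terminals*. Put $N=|V(\Gamma)|=O(|U|+s)$.

**Lemma 5** (Intersection). *There is a constant $c$ such that, for each query $(j_1,\dots,j_w)$, whether $\bigcap_iX_i^{j_i}$ is empty is determined by $O(1)$ values $\Psi(T_l\Gamma+I,x)$, each known to within $N^{-c}$. The arguments $x,I$ do not depend on the sets and lie in the fibers of terminals. Moreover $|I|=O(1)$, and $I$ is empty if every foot is a root.*

*Proof.* The query selects $(b_i,j_i)$ for each foot, and the unique vertex of each other color in $V(F)\setminus C$. Place the roots at selected vertices, and insert the edges of $Q$ between selected vertices. For $W'\subseteq W$, also join $o'$ to the selected vertices with colors in $W'$, obtaining $\Gamma_{W'}$. Consider

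$$\Sigma=\sum_{W'\subseteq W}(-1)^{|W\setminus W'|}\chi(\Gamma_{W'},x).\tag{3}$$

The color-preserving homomorphisms do not depend on $W'$. Each sends the feet outside $W$ to selected vertices. Its contribution to (3) cancels unless it also sends the feet in $W$ to selected vertices.

Since $C$ is connected, a homomorphism uses a single $\varepsilon$ on $C$. The surviving homomorphisms therefore correspond exactly to the elements of $\bigcap_iX_i^{j_i}$. With degrees taken in $\Gamma_\emptyset$, each contributes

$$\prod_{a\notin W}d_{h(a)}^{\,\alpha_a}\prod_{b\in W}\big((d_{h(b)}+1)^{\alpha_b}-d_{h(b)}^{\,\alpha_b}\big).$$

These degrees lie in $[1,N]$, so the contributions share one sign and have magnitude at least $N^{-O(1)}$. Thus $\Sigma=0$ if the intersection is empty, and $|\Sigma|\ge N^{-O(1)}$ otherwise. Lemma 4 writes $\Sigma$ as a fixed linear combination of the required values. □

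### 4.3 Symmetry, memory, and time

*Proof of Theorem 1(ii).* For $\pi\in\mathbb F_2$, let $U_\pi$ be the vectors of parity $\pi$ in $\mathbb F_2^w$, and let $X_i^j=\{\varepsilon\in U_\pi:\varepsilon_i=j\}$ for $j\in\mathbb F_2$. The resulting graphs $\Gamma_0,\Gamma_1$ have the same terminals. The all-zero query has a nonempty intersection only in $\Gamma_0$.

Since $w>k$, any $k$ terminals miss both vertices of some color $b_i$. Exchanging those two vertices and flipping $\varepsilon_i$ is a color-preserving isomorphism $\Gamma_0\to\Gamma_1$ that fixes the $k$ terminals. So every invariant table has identical records on $T_l\Gamma_0$ and $T_l\Gamma_1$ over the terminal fibers. Yet by Lemma 5, $\Psi(T_l\Gamma_0+I,x)\ne\Psi(T_l\Gamma_1+I,x)$ for some $l$ and some $I,x$ in those fibers. □

*Proof of Theorem 1(iii).* Draw $Y$ uniformly from $\{0,1\}^{[s]^w}$. Take $U=[s]^{w-1}$, with $X_i^j=\{\varepsilon:\varepsilon_i=j\}$ for $i<w$ and $X_w^j=\{\varepsilon:Y(\varepsilon,j)=1\}$. A query has a nonempty intersection exactly when its entry of $Y$ is one.

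Choose $s=\Theta(n^{1/(w-1)})$ so that each $T_l\Gamma$ has at most $n$ vertices. Pad it with isolated vertices, which does not affect $\Psi$. Suppose records have $\ell$ bits. Take a constant number of independent tables of each $T_l\Gamma$, and keep the records over the terminal fibers. These are $O(s^k\ell)$ bits.

By taking medians and applying Lemma 5, we recover each entry of $Y$ with probability at least $2/3$. The shared randomness is independent of $Y$. Fano's inequality, applied entry by entry, gives

$$s^w\le O(s^k\ell)+H_2(1/3)\,s^w,$$

where $H_2$ is the binary entropy. Hence $\ell=\Omega(s^{w-k})$. □

The reduction also applies to algorithms that may read anything they have stored.

**Proposition 6** (Arbitrary algorithms). *Let $\Psi$ have width $w\ge3$. Suppose a deterministic real-RAM algorithm preprocesses a graph in time $t_0(n)\ge n^2$, and then returns $\Psi(G+I,x)$ for bounded $|I|$ in time $t_1(n)$. Then $(w+1)$-cliques can be detected in time $O(t_0(cn)+n^wt_1(cn))$, for a constant $c$.*

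*Proof.* Let $U$ be the vertex set of the clique instance, and let $X_i^j$ be the neighborhood of $j$. Query every $w$-clique. □

It is conjectured that combinatorial algorithms need time $n^{q-o(1)}$ to detect $q$-cliques (Abboud et al., 2015). Under that conjecture, no combinatorial algorithm serves a feature outside Corollary 2 with the cubic preprocessing and constant query time that fixed-depth RWPE needs.

## 5 BEYOND COUNTS: AN EDITABLE TABLE SEES COMMON NEIGHBORS

Here tables have arbitrary records and arbitrary update rules. We use one consequence of the definition, known in dynamic complexity as the substructure lemma (Gelade et al., 2012). If two graphs induce the same graph on $S$ and have the same records over $S$, this remains true after the same edits inside $S$.

Take $k+1$ disjoint pairs $\{a_i^0,a_i^1\}$, for $0\le i\le k$, and a set $R$ disjoint from them. They define a *trade*. Its two *sides* consist of the blocks $R\cup\{a_0^{\varepsilon_0},\dots,a_k^{\varepsilon_k}\}$ with $\varepsilon$ of even and of odd parity, respectively.

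**Lemma 7** (Trades are invisible). *Let $\Phi$ be an invariant editable $k$-ary table. Suppose the neighborhoods of an independent set $J$ of $2^k$ vertices form one side of a trade. Replacing them by the other side changes no record over $V\setminus J$.*

*Proof.* First consider both graphs with all edges inside $V\setminus J$ removed. Any $k$ vertices outside $J$ miss some pair, and exchanging that pair extends to an isomorphism that fixes them. So the records over $V\setminus J$ agree. Now insert the removed edges in both graphs. □

A table *ignores isolated vertices* if adding one changes no existing record.

**Theorem 8** (Rewiring an independent set). *Let $k\ge2$. Let $G,G'$ have the same vertex set $V$, let $J$ be independent in both, and suppose they induce the same graph on $S=V\setminus J$. The following are equivalent.*

*(i) Every invariant editable $k$-ary table that ignores isolated vertices has the same records over $S$ in $G$ and in $G'$.*

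*(ii) For every $z\in S^k$ and every $d$, the entries of $z$ have equally many common neighbors of degree $d$ in $G$ and in $G'$.*

For $k=2$, condition (ii) says that all scores $\sum_{c\in N(a)\cap N(b)}f(d_c)$ agree, including those with $a=b$. Tien & Stevens prove that their tokens contain these heuristics. Theorem 8 is a converse for one layer of the graph: if the heuristics miss a rewiring, so does every such pair table. For example, in the incidence graphs of any two Steiner triple systems on the same points, all pairs of points receive the same records.

We use the following theorem of Graver & Jurkat (1973); see also Graham et al. (1980). *Let $d>k$ and $|\Omega|\ge d+k+1$. Every integer function on the $d$-subsets of $\Omega$ that sums to zero over the supersets of each $k$-set is an integer combination of differences of the two sides of trades.*

*Proof of Theorem 8.* The table of degrees, adjacencies, and the counts in (ii) is editable, because an edit changes only the contributions of its two ends. It is invariant and ignores isolated vertices. So (i) implies (ii).

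Assume (ii). Constant tuples show that degrees in $S$ agree. Hence $S$ contributes equally to the counts in both graphs, and so does $J$. Let $\mathcal B,\mathcal B'$ be the multisets of nonempty neighborhoods of vertices of $J$. Their blocks of size at most $k$ coincide.

Enlarge $S$ by enough new points to obtain a set $\Omega$, and apply the cited theorem to each larger block size. This gives trades with sides $\mathcal T_l,\mathcal T_l'$ such that

$$\mathcal B+\sum_l\mathcal T_l'=\mathcal B'+\mathcal A,\qquad\text{where }\mathcal A=\sum_l\mathcal T_l.\tag{4}$$

The blocks of $\mathcal A$ need not occur in $G$, so we add them and later cancel them. Let $H,H'$ be the point–block incidence graphs on $\Omega$ of $\mathcal B+(k+1)\mathcal A$ and $\mathcal B'+(k+1)\mathcal A$. Let $S^+$ consist of $\Omega$ and the vertices of the $k+1$ copies of $\mathcal A$. Both graphs induce the same graph on $S^+$.

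A tuple $z\in(S^+)^k$ misses one copy of $\mathcal A$. Perform all the trades on that copy in $H$. By Lemma 7, the record at $z$ is unchanged. By (4), the result is isomorphic to $H'$ under a map that fixes $\Omega$ and the other $k$ copies, and hence fixes $z$. Thus $H$ and $H'$ have the same records over $S^+$.

Now delete all edges inside $S^+$ from both graphs, and insert the edges of $G[S]$. The records over $S$ still agree. Up to isolated vertices, the resulting graphs are $G$ and $G'$. □

**Why Corollary 2 concerns features.** An arbitrary editable table need not be a function of walks. Count the triangles of degree-three vertices that are all adjacent to $x$. An edit creates or destroys one only if it contains an end of the edit. A vertex $u$ lies in one exactly when $u\sim x$, $d_u=3$, $(A^3)_{uu}=6$, and $u,x$ have two common neighbors of degree three. Two such vertices lie in the same triangle exactly when they are adjacent. So the count can be edited along with these walk quantities. It separates the apex of a cone over two triangles from that of a cone over a hexagon, although all degree-weighted walks from the apex agree.

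## 6 MESSAGE PASSING: WHAT EDITING GIVES UP

**Its states cannot be edited.** Three rounds of neighbor sums and products compute the last feature of Table 1, for every $l$. By Theorem 1, no fixed arity serves all three-round networks, by invariant tables or by small accurate schemes. The classification also extends to analytic activations.

**Corollary 9** (Analytic networks). *Let $k\ge2$. Let $\Psi_\theta(G,x)$ be real-analytic in $\theta\in\mathbb R^q$ for every $(G,x)$, with Taylor coefficients at zero that are features. If all coefficients have width at most $k$, one invariant editable $k$-ary table, with unbounded records, holds every $\Psi_\theta$. Otherwise, for almost every $\theta$, no invariant $k$-ary table serves $\Psi_\theta$.*

*Proof.* In the first case concatenate the tables of all coefficients. These determine $\Psi_\theta$ by analyticity. In the second, the proof of Theorem 1(ii) gives two inputs that every invariant table confuses and some coefficient separates. The difference of $\Psi_\theta$ on them is a nonzero analytic function, so its zeros form a null set. □

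Features are closed under products and under neighbor sums normalized by powers of degrees. The hypothesis therefore holds for networks built from these operations on constant inputs, provided each activation is analytic on $\mathbb R$ and follows an affine map whose coefficients are entries of $\theta$.

**Editable inputs cannot replace it.** A model over many tokens can learn more than any one record holds. It still falls short of message passing.

**Theorem 10** (Message passing is not redundant). *For all $k\ge2$ and $j\ge1$ there are graphs $G,G'$ with a common edge $uv$ such that:*

*(i) a five-round message-passing network gives $u$ different states in $G$ and $G'$;*

*(ii) there is a bijection $z\mapsto z'$ between their $j$-tuples of vertices under which every invariant editable $k$-ary table has the same records, position by position, over $(u,v,z)$ and over $(u,v,z')$.*

The proof is in Appendix D. Suppose a model makes one token from the records over each $(u,v,z)$, keeps or discards it according to those records, and applies any function to the multiset of kept tokens. It then scores the two queries equally. This includes the model of Tien & Stevens, without attributes or a token budget, with $k=j=2$. It does not include models with attention biases between tokens. The theorem is a worst-case statement and is consistent with their benchmark ablation.

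**Its scores are expensive.** One could give up token encodings and compute only the score of each query. For a walk feature, all pairs together take $O(n^3)$ operations. One forward pass of message passing per pair takes $O(n^4)$.

**Proposition 11** (All scores). *There is a four-round polynomial message-passing network with the following property. If its state at $u$ on $G+uv$ can be computed for all non-edges $uv$ in time $t(n)\ge n^2$, then 4-cliques can be detected in time $O(t(cn))$, for a constant $c$.*

The proof is in Appendix D. Under the clique conjecture, one pass per pair is essentially optimal among combinatorial algorithms on dense graphs.

## 7 RELATED WORK

**Editing walks.** Our starting point is Proposition 5 of Tien & Stevens (2026), which they extend to polynomials in $P$. Low-rank updates of walk counts are also a standard tool of dynamic algorithms (Sankowski, 2004). These results give particular editable quantities, and Corollary 2 supplies the converse. Our memory bound concerns high accuracy, so it does not exclude coarse sketches such as those of Chamberlain et al. (2023).

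**Dynamic complexity and databases.** Editable tables are an analogue of quantifier-free dynamic programs, with arbitrary records in place of finitely many bits. The closest lower bound is due to Zeume (2017): detecting $q$-cliques under insertions is possible at arity $q-1$ and impossible at arity $q-2$. His gadget, with one vertex per hyperedge, is the prototype of Section 4.2. Theorem 1 treats all features and allows far larger records.

The expansion behind our upper bound follows the higher-order deltas of Koch (2010). The entropy argument is the usual indexing argument, applied to terminal edits by Assadi et al. (2015). Berkholz et al. (2017) give conditional dichotomies for conjunctive queries in terms of total update time, a different resource. Hanauer et al. (2022) use the clique conjecture for dynamic counts of four-vertex subgraphs.

**Counts and parity gadgets.** Homomorphism counts serve as encodings (Bao et al., 2025) and as measures of particular architectures (Zhang et al., 2024). Paths and trees characterize walk counts and color refinement (Dell et al., 2018), and Černý (2025) relates caterpillars to walk-based networks.

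We borrow the parity gadget from Cai et al. (1992) and the counting of lifts by linear systems from Roberson (2022). Separating monomials by tensor products follows Curticapean et al. (2017). The signed covers of Lemma 4 are in the spirit of the filters of Curticapean (2024). To our knowledge, the classification by edit width, its treatment of degree normalization, and the cancellation in Theorem 8 are new.

## 8 CONCLUSION

Among counting features, a pair table can edit the polynomials in degree-weighted walks and nothing else. Each further foot of a core costs one more index in the table. A link predictor that needs other counts exactly must use larger tables or read more of the graph for each query. Three questions remain open: whether the exponent of the memory bound is tight, which general features survive exactly one insertion, and which can be edited to coarse accuracy on typical graphs.

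## A THE EDITABLE TABLE

*Proof of Theorem 1(i).* For a core $C$ of a pruned pattern $F$ of $\Psi$, and a map $y:N(C)\to V(G)$, put

$$\Lambda_C(G,y)=\sum_{h:C\to V(G)}\ \prod_{a\in C}d_{h(a)}^{\,\alpha_a}\prod_{\substack{ab\in E(F)\\ \{a,b\}\cap C\ne\emptyset}}A_{h(a)h(b)},$$

where $h=y$ on $N(C)$. The record at $z$ stores the degrees and adjacencies of its entries, and every $\Lambda_C(G,y)$ for which $y$ takes values among them. Since $|N(C)|\le k$, every such value occurs in some record.

The components of the non-roots of $F$ are cores. The monomial is the product of their values with factors determined by the degrees and adjacencies of the roots. So this invariant table holds $\Psi$.

Let $G'$ differ from $G$ only inside a set $S$ that contains the image of $y$. Write $A'=A+\Delta$ and $(d'_g)^\alpha=d_g^\alpha+\delta_\alpha(g)$. Here $\Delta$ is supported on $S^2$, each $\delta_\alpha$ is supported on $S$, and $\delta_0=0$. Expand $\Lambda_C(G',y)$ accordingly.

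In a term of the expansion, let $R$ consist of $N(C)$, the ends of the edges using $\Delta$, and the vertices using $\delta$. All of $R$ must map into $S$. Once that map is fixed, the remaining sum factors over the components $C'$ of $F[C\setminus R]$.

Each $C'$ is a core. A neighbor of $C'$ that lies in $N(C)$ qualifies because $C$ is a core. One that uses $\delta$ has a nonzero exponent. One that ends a $\Delta$-edge has a neighbor in $R$, which is outside $C'$. The factor of $C'$ is therefore a stored value $\Lambda_{C'}(G,\cdot)$ over $S$. All other factors are determined by the edits and by the degrees and adjacencies in $S$.

For one edit, $|S|\le k+2$, so the expansion has $O(1)$ terms. For any batch of edits, it expresses $\Psi$ as a polynomial of bounded degree in the stored values, with $n^{O(1)}$ terms and with coefficients and arguments of size $n^{O(1)}$. Storing degrees and adjacencies exactly, and the other values to a sufficiently small inverse-polynomial error, gives the scheme. □

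## B ISOLATING A PATTERN

We twice use Dedekind's lemma: distinct nonzero multiplicative real functions on a semigroup are linearly independent. Given finitely many of them, some finite linear combination of evaluations is therefore one on a chosen function and zero on the others.

*Proof of Lemma 4.*

**Separating the monomials.** In the tensor product $G\times H$, homomorphisms are pairs of homomorphisms and degrees multiply. Hence $M_i(G\times H,(x,y))=M_i(G,x)M_i(H,y)$. Each $M_i$ is nonzero on a large complete graph with distinct roots. For the chosen monomial $M$, Dedekind's lemma gives rooted graphs $(H_l,y_l)$ and reals $\gamma_l$ with

$$M(G,x)=\sum_l\gamma_l\,\Psi(G\times H_l,(x,y_l)).$$

A substitution followed by a product with $H_l$ is again a substitution. So it suffices to express $\chi$ through values of $M$. The roots below are never isolated, and we may use the pruned pattern $F$.

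**Forcing the colors.** Let $Z$ consist of three *sheets* $0,1,2$ and enough extra elements $\zeta_1,\zeta_2,\dots$. Place the roots on sheet $0$. Choose positive integers $\mu_{a,i}$ for colors $a$ and sheets $i$, with $\mu_{*,i}=1$. Orient each edge $e=ab$ of $F$ and give it a permutation $\pi_e$ of the sheets. Set

$$R_{ab}=\{(i,\pi_e(i))\}\ \cup\ \{(i,\zeta_m):m<\mu_{a,i}\}\ \cup\ \{(\zeta_m,i):m<\mu_{b,i}\},$$

with $i$ ranging over the sheets. Define $R_{a*}$ likewise, with the identity permutation.

If $g$ has color $a$, then $(g,i)$ has degree $\mu_{a,i}d_g$. No degree in $T\Gamma$ depends on the permutations. Each term of $M(T\Gamma,Tx)$ is thus a constant times a product of at most $|E(F)|$ entries of the permutation matrices $\Pi_e$.

Give weight $\omega(\pi)=2$ to the two permutations that fix $0$, and weight $-1$ to the other four. Then

$$\sum_\pi\omega(\pi)=0,\qquad\sum_\pi\omega(\pi)\,\Pi=\xi\xi^\top,\qquad\xi=(2,-1,-1)^\top.$$

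Sum $M(T\Gamma,Tx)$ over all choices $(\pi_e)$, with weights $\prod_e\omega(\pi_e)$. A term that misses some $\Pi_e$ vanishes. A surviving term contains each $\Pi_e$ exactly once, and the sum replaces its entry $(\Pi_e)_{ii'}$ by $\xi_i\xi_{i'}$.

In a surviving term every vertex of $F$ maps to a sheet. Reading off colors gives a homomorphism $\sigma:F\to F$ that fixes the roots and is bijective on edges. Every non-root lies on an edge, so $\sigma$ is surjective on vertices and is an automorphism. The weighted sum therefore equals

$$\sum_\sigma\chi_{\beta}(\Gamma,x)\prod_b\kappa_b(\beta_b),\qquad\beta=\alpha\circ\sigma^{-1},\qquad\kappa_b(\tau)=\sum_i\xi_i^{\deg b}\mu_{b,i}^{\tau}.\tag{5}$$

Here $\sigma$ ranges over the root-fixing automorphisms of the underlying graph $F$, and $\chi_\beta$ is $\chi$ with exponents $\beta$. The degree $\deg b$ is taken in $F$, and for a root only $i=0$ occurs.

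**Forcing the exponents.** Take $\mu_{b,i}=t_b$, except that $\mu_{b,0}=2t_b$ when $b$ is a non-root leaf. Then

$$\frac{\kappa_b(\tau)}{t_b^{\tau}}=\begin{cases}2^{\deg b}&\text{if $b$ is a root},\\ 2^{\deg b}+2(-1)^{\deg b}&\text{if $b$ is a non-root of degree at least two},\\ 2^{\tau+1}-2&\text{if $b$ is a non-root leaf}.\end{cases}$$

All three are nonzero at $\tau=\alpha_b$, the last because $F$ is pruned. For distinct $\beta$, the functions $t\mapsto\prod_bt_b^{\beta_b}$ on positive integer vectors are distinct and multiplicative. By Dedekind's lemma, a finite combination of choices of $t$ keeps only the terms of (5) with $\beta=\alpha$. These terms are equal, and the identity automorphism gives one of them. Their sum is a nonzero constant times $\chi(\Gamma,x)$. □

## C ONE INSERTION

**The expansion.** Let $\Psi$ have all exponents zero. Introduce root labels $u,v$ for the ends of the inserted edge, allowing $u$ to be declared equal to an existing root. Call an input *admissible* if its root vertices are distinct and $uv$ is a non-edge.

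Expanding the adjacency matrix of $G+uv$ writes the count of a pattern $F'$ as a sum of counts, on $G$, of patterns $F'_{K,\phi}$. Here $K\subseteq E(F')$, and $\phi:V(K)\to\{u,v\}$ respects the roots and maps every edge of $K$ onto $uv$. To form $F'_{K,\phi}$, delete $K$, identify each $a\in V(K)$ with the root $\phi(a)$, and merge parallel edges. Unused labels become isolated roots. Terms with a loop or with the edge $uv$ vanish on admissible inputs and are dropped.

This gives a feature $\Psi^+$ that equals $\Psi(G+uv,\cdot)$ on admissible inputs. Non-isomorphic rooted graphs have distinct homomorphism functions: equal functions give, by inclusion–exclusion, vertex- and edge-surjective homomorphisms in both directions (Lovász, 2012). So the coefficients of $\Psi^+$ are found by collecting isomorphic terms.

Applied to a pattern of $\Psi^+$, Lemma 4 uses only admissible inputs. The roots lie in different fibers, and no edge joins the colors $u$ and $v$.

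*Proof of Theorem 3.* By Theorem 1(i), we may subtract the caterpillars from $\Psi$, at a cost of $O(\log n)$ bits per record. Among the remaining patterns choose $F$ with the most edges and, subject to that, the most vertices.

We first find an edge $e$ such that some component of $F-(\{x,y\}\cup e)$ has at least three neighbors, including a non-root end of $e$. Let $x,p_1,\dots,p_l,y$ be a shortest path.

Suppose some edge $e$ misses every $p_i$. It has a non-root end. The component containing the $p_i$ is adjacent to $x$ and $y$. Since the non-roots are connected, it is also adjacent to a non-root end of $e$.

Otherwise every vertex off the path has all its neighbors among the $p_i$. The path is induced and $F$ is not a caterpillar, so some such vertex $z$ has neighbors $p_i,p_j$ with $i<j$. Take $e=p_iz$. The component containing $p_{i+1},\dots,p_l$ is adjacent to $p_i$, $z$, and $y$.

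Label the ends of $e$ as $u,v$, with $v$ a non-root adjacent to that component. If the other end is a root, declare $u$ equal to it. Let $F^-$ be $F-e$ with these roots. We claim that $F^-$ has a nonzero coefficient in $\Psi^+$.

Suppose $F'_{K,\phi}\cong F^-$. Then $K\ne\emptyset$, since $v$ is not isolated. Maximality of the edge count forces $|K|=1$ and $|E(F')|=|E(F)|$, with no edges merged. The natural map from $V(F')$ to $V(F'_{K,\phi})$ is onto, so maximality of the vertex count makes it bijective. Hence $F'\cong F$. The coefficient of $F^-$ is thus a positive integer multiple of the coefficient of $F$.

After pruning, the component found above is a core of $F^-$ with at least three feet, all of them roots. Lemma 5 for $\Psi^+$ then needs no insertions. The proofs of Theorem 1(ii) and (iii) use only values of $\Psi^+$ on admissible inputs, and each of these is a value of $\Psi$ after one insertion. □

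## D MESSAGE PASSING

*Proof of Theorem 10.* Put $t=j+1$. Let $B$ be the tree with edges

$$uv,\quad uc,\quad cp_i,\quad p_im_i,\quad m_iq_{il},\quad q_{il}y_{il}\qquad(i\in[t],\ l\in[k]).$$

For $\pi\in\mathbb F_2^t$ we define a graph $G_\pi$ that projects onto $B$. Its fibers are as follows.

- Over $u$, $v$, and each $y_{il}$ there is one vertex.
- Over each $p_i$ and each $q_{il}$ there are two, indexed by a bit.
- Over $c$ there is a vertex $c_\varepsilon$ for each even $\varepsilon\in\mathbb F_2^t$.
- Over $m_i$ there is a vertex $m_{i,\eta}$ for each $\eta=(\eta_0,\dots,\eta_k)\in\mathbb F_2^{k+1}$ of parity $\pi_i$.

Join $u$ to $v$ and to every $c_\varepsilon$. Join $c_\varepsilon$ to each $p_i^{\varepsilon_i}$. Join $m_{i,\eta}$ to $p_i^{\eta_0}$ and to each $q_{il}^{\eta_l}$. Finally, join $q_{il}^0$ to $y_{il}$. Take $G=G_0$ and $G'=G_{e_1}$, where $e_i$ is the $i$th unit vector.

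For (i), fix a homomorphism $B\to B$ that fixes $u$. Its lifts to $G_\pi$ are the solutions of a linear system over $\mathbb F_2$. Only the right-hand side depends on $\pi$, and it vanishes at $\pi=0$. So $G$ has at least as many lifts as $G'$.

A lift of the identity has $\eta_l=0$ for $l\ge1$ over every $m_i$, and hence $\varepsilon=\pi$. It exists in $G$ and not in $G'$. Thus the homomorphism counts of $B$ rooted at $u$ differ. The tree has depth five, so five rounds of neighbor sums and products compute this count.

For (ii), note first that there is a fiber-preserving isomorphism $\iota_i:G_{e_i}\to G_{e_1}$. For $i=1$ take the identity. Otherwise add $e_1+e_i$ to $\varepsilon$, flip the bits over $p_1$ and $p_i$, and flip $\eta_0$ over $m_1$ and $m_i$.

Given a $j$-tuple $z$ of $G$, let $i$ be the least index such that $z$ misses the fiber over $m_i$. Such an index exists because $t>j$. Passing from $G_0$ to $G_{e_i}$ is a trade on that fiber, so by Lemma 7 it preserves all records over $(u,v,z)$. Put $z'=\iota_i(z)$. Invariance gives the required equality of records. The index $i$ depends only on the fibers of the entries of $z$, which $\iota_i$ preserves. So $z\mapsto z'$ is a bijection. □

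*Proof of Proposition 11.* Take the tree rooted at $u$ with edges

$$uc,\quad cc',\quad ca_1,\quad c'a_2,\quad c'a_3,\quad a_1a_1',\quad a_2a_2',\quad a_3a_3'.$$

It has depth four, so a four-round polynomial network computes its count $\Psi$. In the expansion of Appendix C, take $K=\{a_1a_1',a_2a_2',a_3a_3'\}$, with $\phi(a_1)=\phi(a_2)=v$ and $\phi(a_3)=u$. The resulting pattern is the complete graph on $\{u,v,c,c'\}$ minus the edge $uv$. All coefficients of the expansion are positive, so this pattern occurs in $\Psi^+$.

Given a clique instance $H$, let $\Gamma$ have four copies of $V(H)$, colored $u,v,c,c'$. Join the copies according to $H$ along the five edges of the pattern, and add a $*$-vertex adjacent to all other vertices. Then $\chi(\Gamma,(x,y))>0$ exactly when the common neighborhood of $x$ and $y$ in $H$ contains an edge.

By Lemma 4, the scores of all non-edges of $O(1)$ graphs, each on $O(n)$ vertices, give every one of these values. Checking them at the edges $xy$ of $H$ detects a 4-clique. □
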